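\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=32mm]{geometry}
\usepackage{hyperref}

\newtheorem{innerthm}{Theorem}
\newenvironment{thm}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\Mc}{M_c}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{A Short Proof of Distributed Support Recovery\\ with Sublinear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ machines that observe independent Gaussian perturbations of a $K$-sparse vector in $\R^d$. Amiraz, Krauthgamer and Nadler proved that two voting algorithms let a fusion center find its support with communication sublinear in $d$, at signal strengths where a single machine fails. We give a simpler proof of all five parts of their result, for the same algorithms and parameter ranges. The original proof places the vote counts on either side of a fixed level. We compare the counts with one another, which takes a single exponential moment. For thresholding, the three regimes of the original analysis then become instances of one condition. For the Top-$L$ algorithm, one concavity argument covers all $K$ and $L$. The proof is self-contained and lowers the failure probability to $K/d$. It also covers two ranges of parameters that the original argument misses. In one of them, the stated communication bound requires contacting fewer machines than originally prescribed.
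\end{abstract}

\section{Introduction}

When a dataset is spread over many machines, the cost of a statistical procedure includes the number of bits that it transmits. In a one-shot scheme, each machine summarizes its data in a single message, and a fusion center combines the messages into an estimate.

Averaging local estimates often matches the accuracy of a centralized method \citep{zhang2013,lee2017}, but it uses messages whose length is proportional to the dimension $d$. In the worst case sparsity does not remove this cost. \citet{braverman2016} and \citet{han2018} showed that estimating a sparse Gaussian mean at the centralized minimax rate takes $\Omega(d)$ bits.

\citet{amiraz2022}, henceforth AKN, showed that far fewer bits suffice once the nonzero entries are not too small. In their algorithms, each machine votes either for its $L$ largest coordinates or for all coordinates above a threshold, and the center keeps the $K$ most popular indices. Their main result consists of two recovery guarantees for the first rule (Theorems 1.A and 1.B) and three for the second (Theorems 2.A--2.C). Voting has since been analyzed for sparse linear regression \citep{amirazOMP,fonseca2023} and for quantile regression \citep{chang2026}.

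Our contribution is a shorter proof of these five guarantees. AKN show that support indices collect more than $4\log d$ votes and that the other indices collect fewer. This requires separate upper and lower tail bounds, whose conditions must be matched to the number of machines in each case. However, the level $4\log d$ plays no role in the algorithms, which depend only on the order of the counts. Suppose a machine votes for each support index with probability at least $p$, and for each other index with probability at most $q\le p$. Then among $\Mc$ machines, a given non-support index ties or beats a given support index with probability at most
\begin{equation}\label{eq:pair}
\exp\left(-\Mc\left(\sqrt p-\sqrt q\right)^2\right).
\end{equation}
This bound is well known for plurality voting, and it extends at once to ballots that list several indices. It leaves two things to check: that $\Mc\, p$ is at least a constant times $\log d$, and that $p/q$ is at least a constant. The second condition does not involve $\Mc$, so it can be verified once for each algorithm.

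Two remarks concern the scope of this paper. First, we prove every recovery claim of AKN's Theorems 1 and 2 under its original hypotheses, constants included. The same holds for the communication bounds, except that the one in their Theorem 2.C fails as the signal-to-noise ratio (SNR) approaches $1$. We prove that bound wherever it is true, and we recover it on the whole range by contacting fewer machines (Remark~\ref{rem:2C}). Second, we do not revisit their extensions to unknown sparsity, sub-Gaussian noise and $\ell_2$ risk.

\paragraph{Paper organization.}
Section~\ref{sec:snr} sets up the model. Section~\ref{sec:algs} recalls the algorithms and states the theorems, with AKN's numbering, together with the two propositions that imply them. Section~\ref{sec:prev} compares the proofs and gives the sources of our tools. The complete proof is in Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
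Logarithms are natural unless a base is shown, and $[d]=\{1,\dots,d\}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\Phi^c=1-\Phi$. To shorten AKN's formulas we put
\[
R(x)=\sqrt{2\pi}\left(x+\frac1x\right)e^{x^2/2},\qquad x\ne0 .
\]
For $x>0$ this is a classical upper bound on $1/\Phi^c(x)$.

\section{SNR regime}\label{sec:snr}

Machine $i\in[M]$ holds a vector $\x_i\sim\mathcal N(\muv,\mathbf I_d)$, independently of the other machines. The mean $\muv$ has an unknown support $S$ of known size $K\geq1$. We write $N=d-K$ for the number of zero entries and assume $N\ge2$. The nonzero entries satisfy
\[
\mu_k\ \ge\ \mumin=\sqrt{2r\log N},\qquad k\in S,
\]
where the SNR parameter $r$ is known to the center. Throughout the paper $0<r<1$. In this regime $\mumin$ lies below $\sqrt{2\log N}$, the approximate size of the largest noise coordinate at a single machine.

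\section{Distributed algorithms and their guarantees}\label{sec:algs}

Both algorithms of AKN have the following form. The center sends a setup message of $O(\log d)$ bits to each of $\Mc\le M$ machines. Machine $i$ replies with a set $\y_i\subseteq[d]$, at a cost of $\lceil\log_2 d\rceil$ bits per index. The center computes the vote counts $v_j=|\{i: j\in\y_i\}|$ and outputs $K$ indices with the largest counts, resolving ties in any way. We say that the algorithm \emph{succeeds} if its output is $S$.

The five theorems below are due to AKN. We state them with failure probability $K/d$, where the original bounds are $K/d+e^3/d^3$ in Theorem 1 and $(K+1)/d$ in Theorem 2.

\subsection{Top-$L$ Algorithm}

Here the setup message is an integer $L\ge K$, and $\y_i$ lists the positions of the $L$ largest entries of $\x_i$. For the case $K=L=1$, let
\[
\beta=(1-\sqrt r)\sqrt{2\log d},\qquad
M_0=\left\lceil \max\{1,\,eR(\beta)\}\cdot 8\log d\right\rceil .
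\]

\begin{thm}{1.A}\label{thm:1A}
Let $K=1$ and suppose $M_0\le\min\{M,d\}$. With $\Mc=M_0$, the Top-$1$ algorithm succeeds with probability at least $1-1/d$ and transmits $O(M_0\log d)$ bits.
\end{thm}

For general $K$ and $L$, let
\begin{equation}\label{eq:ab}
a=\sqrt{2\log\frac{N}{L-K+1}},\qquad b=a-\mumin,\qquad
M_{K,L}=\left\lceil \max\{1,\,4R(b)\}\cdot 8\log d\right\rceil .
\end{equation}
The maximum equals $1$ when $b<0$, and we give it the same value at $b=0$.

\begin{thm}{1.B}\label{thm:1B}
Let $K\le L<N/2$ and suppose $M_{K,L}\le\min\{M,N/L\}$. With $\Mc=M_{K,L}$, the Top-$L$ algorithm succeeds with probability at least $1-K/d$ and transmits $O(LM_{K,L}\log d)$ bits.
\end{thm}

For fixed $r$, $K$ and $L$, these costs are $d^{(1-\sqrt r)^2}$ up to logarithmic factors, and hence sublinear. We obtain both theorems from the following statement.

\begin{proposition}\label{prop:top}
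Let $K\le L\le N/2$ and $u=\max\{b,0\}$. If
\begin{equation}\label{eq:topcond}
\Phi^c(u)\ge \frac{12L}{N}\qquad\text{and}\qquad \Mc\,\Phi^c(u)\ge 4\log d,
\end{equation}
then the Top-$L$ algorithm succeeds with probability at least $1-K/d$.
\end{proposition}

When $b>0$, the proposition shows that $\lceil M_{K,L}/8\rceil$ machines are already enough in Theorem~\ref{thm:1B}.

\subsection{Thresholding Algorithm}

Here the center picks a threshold $t$ and rounds it down to $\lceil\log_2 d\rceil$ binary places. The setup message is the rounded value $\hat t$, which satisfies
\begin{equation}\label{eq:round}
t-1/d\le\hat t\le t,
\end{equation}
and the replies are $\y_i=\{j: x_{i,j}>\hat t\,\}$. The next three theorems treat a small, an intermediate and a large number of machines.

\begin{thm}{2.A}\label{thm:2A}
Suppose $d\ge16$, $M\ge16\log d$ and $r>\log5/\log N$. With $\Mc=\lceil16\log d\rceil$ and $t=\mumin$, the thresholding algorithm succeeds with probability at least $1-K/d$. The expected number of bits is
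\begin{equation}\label{eq:costA}
O\left(N^{1-r}r^{-0.5}\log^{1.5}d+K\log^2d\right).
\end{equation}
\end{thm}

\begin{thm}{2.B}\label{thm:2B}
Suppose $d\ge15$ and $32\sqrt{e\pi}\log^{1.5}d\le M\le d$. Put
\[
u=\sqrt{2\log\frac{M}{32\sqrt\pi\log^{1.5}d}},\qquad
w=\sqrt{2\log\frac{5M}{4\sqrt{2\pi}\log d}},
\]
and suppose $r>(w-u+1/d)^2/(2\log N)$. With $\Mc=M$ and $t=\mumin+u$, the thresholding algorithm succeeds with probability at least $1-K/d$. The expected number of bits is
\begin{equation}\label{eq:costB}
O\left(KM\log d+N^{1-r}e^{-u\mumin}\log^{2.5}d\right).
\end{equation}
\end{thm}

\begin{thm}{2.C}\label{thm:2C}
Suppose $N\ge20$ and $r>(\log10/\log N)^2$. Put
\[
u=(1-\sqrt r)\sqrt{2\log N},\qquad
M_+=\left\lceil 8R(u)\log d\right\rceil,\qquad
M_-=\left\lceil \frac{8\log d}{\Phi^c(u)}\right\rceil\le M_+ .
\]
Let $\Mc\in\{M_+,M_-\}$ and suppose $M\ge\Mc$. With $t=\sqrt{2\log N}$, the thresholding algorithm succeeds with probability at least $1-K/d$. The expected number of bits is $O(K\Mc\log d)$. If $\Mc=M_-$, or if $\Mc=M_+$ and $u=\Omega(1/\sqrt{\log d})$, this is
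\begin{equation}\label{eq:costC}
O\left(KN^{(1-\sqrt r)^2}\log^{2.5}d\right).
\end{equation}
\end{thm}

\begin{remark}\label{rem:2C}
AKN take $\Mc=M_+$ and state \eqref{eq:costC} without a condition on $u$. The condition holds for every fixed $r<1$, but it cannot be dropped if $r$ may tend to $1$. Indeed, let $u\le1$. Each of the $M_+\ge(\log d)/u$ machines sends at least $K\Phi^c(1)$ indices on average, so the cost is $\Omega(Ku^{-1}\log^2d)$. On the other hand $N^{(1-\sqrt r)^2}=e^{u^2/2}\le\sqrt e$, so \eqref{eq:costC} is $O(K\log^{2.5}d)$. The two are compatible only if $u=\Omega(1/\sqrt{\log d})$. With $M_-$ machines, \eqref{eq:costC} holds under AKN's hypotheses alone.
\end{remark}

The three theorems correspond to three values of $u$ in the following statement.

\begin{proposition}\label{prop:th}
Let $d\ge16$, $u\ge0$ and $t=\mumin+u\le d$. If
\begin{equation}\label{eq:thcond}
t^2-u^2\ge2\log5\qquad\text{and}\qquad \Mc\,\Phi^c(u)\ge8\log d,
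\end{equation}
then the thresholding algorithm succeeds with probability at least $1-K/d$. The expected number of bits is
\begin{equation}\label{eq:cost}
O\left(\left(K+Nt^{-1}e^{-t^2/2}\right)\Mc\log d\right).
\end{equation}
\end{proposition}

The first condition in \eqref{eq:thcond} makes a support index at least four times as likely to be sent as any other index. The second gives it at least $8\log d$ votes on average. Neither proposition places an upper limit on $\Mc$.

\section{Relation to previous works}\label{sec:prev}

\subsection{Proofs based on a fixed number of votes}

The closest work is that of AKN, from which we take the model, the algorithms and the parameter choices. We also follow them in reducing the analysis to the voting probabilities of one machine, and in using symmetry to bound the probability of a wrong Top-$L$ vote. We know of no other proof of their theorems. The later regression schemes of \citet{fonseca2023} and \citet{chang2026} also compare each count with a prescribed level, which in those works is part of the algorithm.

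AKN apply a binomial Chernoff bound four times: to the support counts, to the non-support counts of each algorithm, and to the number of noise coordinates above $a$ at one machine. They use a separate estimate of a Gaussian maximum for $L=1$. In each of the three thresholding regimes, they must also check that the non-support probability at the rounded threshold is at most $4\log d/(5\Mc)$. In our proof, Lemma~\ref{lem:vote} replaces the first three Chernoff bounds. Eqs.~\eqref{eq:order} and \eqref{eq:miss} replace the fourth, along with the estimate of the maximum. Eq.~\eqref{eq:ratio} replaces the three checks.

Removing the fixed level also closes two gaps. AKN's Lemma 3 needs $p\ge8\log d/\Mc$. When $b<0$ in Theorem~\ref{thm:1B}, this asks for $p$ close to $1$, while their estimate gives $p\geq 1/8$. Their Lemma 4 needs $q\le4\log d/(5\Mc)$. In Theorem~\ref{thm:2C} this fails for $r$ close enough to $1$, because $q$ does not depend on $r$ and $M_+\to\infty$. Our proof shows that the recovery claims are true in both ranges.

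\subsection{Pairwise voting bounds and Gaussian inequalities}

The tools that we use are standard. The bound \eqref{eq:pair} is the method of \citet{chernoff1952} applied to a difference of counts. For ballots that name one candidate, the same computation appears in \citet[Appendix E.1]{li2026}, and related error bounds are given by \citet{aeeneh2023}. An exponent of the same form governs exact recovery in the stochastic block model \citep{abbe2016}. The tail bounds in Lemma~\ref{lem:gauss} go back to \citet{gordon1941}, and AKN use them as well. Eq.~\eqref{eq:order} adapts the usual exponential moment bound for a maximum \citep[Section 2.5]{boucheron2013} to an order statistic. What we add is the way these tools are combined to prove AKN's theorems.

\appendix
\section{Proofs}\label{sec:proofs}

We use two auxiliary lemmas. The first collects textbook facts about the normal distribution.

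\begin{lemma}\label{lem:gauss}
For $x>0$ we have $1/R(x)\le\Phi^c(x)\le\varphi(x)/x$. On all of $\R$, the function $e^{x^2/2}\Phi^c(x)$ is nonincreasing and $\log\Phi$ is concave.
\end{lemma}

\begin{proof}
For $Z\sim\mathcal N(0,1)$ and real $x$, the quantities
\[
g(x):=\E\left[(Z-x)_+\right]=\varphi(x)-x\Phi^c(x),\qquad
\E\left[(Z-x)_+^2\right]=(1+x^2)\Phi^c(x)-x\varphi(x)
\]
are nonnegative. This gives the two tail bounds. The other claims follow from
$\big(e^{x^2/2}\Phi^c(x)\big)'=-e^{x^2/2}g(x)$ and $(\log\Phi)''(x)=-\varphi(x)g(-x)/\Phi(x)^2$.
\end{proof}

The second lemma is the only step that involves more than one machine. It allows any dependence between the votes within a ballot.

\begin{lemma}\label{lem:vote}
Let $0<q\le p$, and let $\y_1,\dots,\y_{\Mc}$ be independent random subsets of $[d]$. Suppose that $\Pr[k\in\y_i]\ge p$ and $\Pr[j\in\y_i]\le q$ for all $i$, all $k\in S$ and all $j\notin S$. If
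\[
\Mc\left(\sqrt p-\sqrt q\right)^2\ge2\log d,
\]
then $\min_{k\in S}v_k>\max_{j\notin S}v_j$ with probability at least $1-K/d$.
\end{lemma}

\begin{proof}
Fix $k\in S$ and $j\notin S$, and put $z=\sqrt{p/q}\ge1$. If $I_j$ and $I_k$ indicate whether a given ballot contains $j$ and $k$, then
\[
z^{I_j-I_k}=\big(1+(z-1)I_j\big)\big(1-(1-z^{-1})I_k\big)\le1+(z-1)I_j-(1-z^{-1})I_k .
\]
The expectation is therefore at most $1+(z-1)q-(1-z^{-1})p=1-(\sqrt p-\sqrt q)^2$. By Markov's inequality and the independence of the ballots,
\[
\Pr[v_j\ge v_k]\le\E\left[z^{v_j-v_k}\right]\le e^{-\Mc(\sqrt p-\sqrt q)^2}\le d^{-2}.
\]
Summing over the $KN\le Kd$ pairs $(k,j)$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem 1}

\paragraph{Proof of Proposition~\ref{prop:top}.}
Consider one machine, with sample $(x_1,\dots,x_d)$. It sends at most $L$ of the $N$ non-support indices, so by symmetry each of them is sent with probability at most $q=L/N$. We claim that each $k\in S$ is sent with probability at least $p=\Phi^c(u)$.

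Let $s=L-K+1$, and let $T$ be the $s$-th largest of the entries $x_j$ with $j\notin S$. Since $se^{aT}\le\sum_{j\notin S}e^{ax_j}$, the definition of $a$ in \eqref{eq:ab} gives
\begin{equation}\label{eq:order}
\E\left[e^{a(T-a)}\right]\le\frac Ns\,e^{-a^2/2}=1 .
\end{equation}
Let $\lambda=\varphi(u)/\Phi(u)$ be the slope of $\log\Phi$ at $u$. By concavity, $\Phi(u+y)\le\Phi(u)e^{\lambda y}$ for all real $y$. As $u\ge0$ and $s\le N/2$, we also have $0<\lambda\le2\varphi(0)<1<a$.

If $x_k>T$, then at most $(s-1)+(K-1)=L-1$ other entries are as large as $x_k$, so $k$ is sent. The variables $x_k$ and $T$ are independent, and $a-\mu_k\le u$. Hence
\begin{equation}\label{eq:miss}
\Pr[k\text{ is not sent}]\le\E\left[\Phi(T-\mu_k)\right]\le\E\left[\Phi(u+T-a)\right]\le\Phi(u)\,\E\left[e^{\lambda(T-a)}\right]\le\Phi(u).
\end{equation}
The last step is \eqref{eq:order} combined with Jensen's inequality for the concave function $y\mapsto y^{\lambda/a}$. This proves the claim.

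By \eqref{eq:topcond}, $q\le p/12$ and $\Mc\,p\ge4\log d$. Since $(1-1/\sqrt{12})^2>1/2$, Lemma~\ref{lem:vote} applies. \qed

\paragraph{Proof of Theorems~\ref{thm:1A} and \ref{thm:1B}.}
Each contacted machine exchanges $O(L\log d)$ bits with the center, so it remains to check \eqref{eq:topcond}. In both theorems $8\log d\le\Mc\le d$. This forces $\log d\ge3$, because $d\ge3$ and $x/\log x\le e^3/3<8$ on $[3,e^3]$.

In Theorem~\ref{thm:1A} we have $u=(1-\sqrt r)\sqrt{2\log(d-1)}\le\beta$. By Lemma~\ref{lem:gauss}, $\Mc\Phi^c(u)\ge M_0/R(\beta)\ge8\log d$. Since $\Mc\le d$, it follows that $\Phi^c(u)\ge24/d\ge12/N$.

In Theorem~\ref{thm:1B}, if $b>0$ then $\Mc\Phi^c(u)\ge M_{K,L}/R(b)\ge32\log d$. If $b\le0$ then $\Mc\Phi^c(u)=\Mc/2\ge4\log d$. Since $\Mc\le N/L$, in either case $\Phi^c(u)\ge12L/N$. \qed

\subsection{Proof of Theorem 2}

\paragraph{Proof of Proposition~\ref{prop:th}.}
A support index is sent with probability at least $p=\Phi^c(\hat t-\mumin)\ge\Phi^c(u)$, and any other index with probability $q=\Phi^c(\hat t\,)$. By \eqref{eq:thcond} we have $t>1$, so $t-\mumin/2\ge t/2>1/2$. By \eqref{eq:round}, replacing $t$ with $\hat t$ lowers $t-\mumin/2$ by at most $1/16$, which is less than one eighth of its value. The monotonicity of $e^{x^2/2}\Phi^c(x)$ now gives
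\begin{equation}\label{eq:ratio}
\log\frac pq\ \ge\ \mumin\left(\hat t-\frac{\mumin}2\right)\ \ge\ \frac78\,\mumin\left(t-\frac{\mumin}2\right)\ =\ \frac78\cdot\frac{t^2-u^2}{2}\ \ge\ \frac78\log5\ >\ \log4 .
\end{equation}
Thus $\Mc(\sqrt p-\sqrt q)^2\ge\Mc\,p/4\ge2\log d$, and Lemma~\ref{lem:vote} applies.

A reply contains at most $K+Nq$ indices on average. By Lemma~\ref{lem:gauss} and \eqref{eq:round}, $q\le\varphi(\hat t\,)/\hat t\le2e^{t/d}\varphi(t)/t$. Since $t\le d$, this proves \eqref{eq:cost}. \qed

\medskip
The hypotheses of each of the three theorems imply $d\ge16$ and $t\le2\sqrt{2\log d}\le d$. It remains to check \eqref{eq:thcond} and to substitute into \eqref{eq:cost}.

\paragraph{Proof of Theorem~\ref{thm:2A}.}
Take $u=0$. Then $t^2=2r\log N>2\log5$ and $\Mc\Phi^c(0)\ge8\log d$. The cost \eqref{eq:cost} is $O\big((K+N^{1-r}/t)\log^2d\big)$. If $N\ge d/2$ then $t\ge\sqrt{r\log d}$, and otherwise $N^{1-r}/t\le N<K$. Both cases give \eqref{eq:costA}. \qed

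\paragraph{Proof of Theorem~\ref{thm:2B}.}
The assumption on $r$ gives $\mumin>w-u$, that is, $t>w$. Hence
\[
t^2-u^2>w^2-u^2=2\log\left(20\sqrt{2\log d}\right)>2\log5 .
\]
The bounds on $M$ give $1\le u\le\sqrt{2\log d}$, so by Lemma~\ref{lem:gauss},
\[
\frac1{\Phi^c(u)}\le R(u)\le4\sqrt{\pi\log d}\;e^{u^2/2}=\frac{M}{8\log d}.
\]
Finally, $t>1$ and $Me^{-t^2/2}=32\sqrt\pi\,N^{-r}e^{-u\mumin}\log^{1.5}d$, so \eqref{eq:cost} gives \eqref{eq:costB}. \qed

\paragraph{Proof of Theorem~\ref{thm:2C}.}
Here $t=\mumin+u$, and $t^2-u^2\ge\mumin t=2\sqrt r\log N>2\log10$. By Lemma~\ref{lem:gauss}, $M_+\ge M_-\ge8\log d/\Phi^c(u)$. Since $Ne^{-t^2/2}=1$, the cost \eqref{eq:cost} is $O(K\Mc\log d)$.

To obtain \eqref{eq:costC}, note that $e^{u^2/2}=N^{(1-\sqrt r)^2}$ and $u\le\sqrt{2\log d}$. If $u=\Omega(1/\sqrt{\log d})$, then $R(u)=O(e^{u^2/2}\sqrt{\log d})$, which settles the case $\Mc=M_+$. Without this condition we still have $1/\Phi^c(u)\le R(\max\{u,1\})=O(e^{u^2/2}\sqrt{\log d})$, which settles the case $\Mc=M_-$. \qed

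\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2016)]{abbe2016}
E.~Abbe, A.~S. Bandeira and G.~Hall.
Exact recovery in the stochastic block model.
\emph{IEEE Transactions on Information Theory}, 62(1):471--487, 2016.

\bibitem[Aeeneh et~al.(2023)]{aeeneh2023}
S.~Aeeneh, N.~Zlatanov and J.~Yu.
New bounds on the accuracy of majority voting for multi-class classification.
arXiv:2309.09564, 2023.

\bibitem[Amiraz et~al.(2022a)]{amiraz2022}
C.~Amiraz, R.~Krauthgamer and B.~Nadler.
Distributed sparse normal means estimation with sublinear communication.
\emph{Information and Inference: A Journal of the IMA}, 2022. arXiv:2102.03060.

\bibitem[Amiraz et~al.(2022b)]{amirazOMP}
C.~Amiraz, R.~Krauthgamer and B.~Nadler.
Recovery guarantees for distributed-OMP.
arXiv:2209.07230, 2022.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
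Oxford University Press, 2013.

\bibitem[Braverman et~al.(2016)]{braverman2016}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen and D.~P. Woodruff.
Communication lower bounds for statistical estimation problems via a distributed data processing inequality.
In \emph{ACM Symposium on Theory of Computing}, 2016.

\bibitem[Chang et~al.(2026)]{chang2026}
J.~Chang, Y.~Jiang, L.~Yang and W.-X. Zhou.
Communication-efficient distributed quantile regression via signed voting.
arXiv:2611.40929, 2026.

\bibitem[Chernoff(1952)]{chernoff1952}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[Fonseca and Nadler(2023)]{fonseca2023}
R.~Fonseca and B.~Nadler.
Distributed sparse linear regression under communication constraints.
arXiv:2301.04022, 2023.

\bibitem[Gordon(1941)]{gordon1941}
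R.~D. Gordon.
Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument.
\emph{Annals of Mathematical Statistics}, 12(3):364--366, 1941.

\bibitem[Han et~al.(2018)]{han2018}
Y.~Han, A.~\"Ozg\"ur and T.~Weissman.
Geometric lower bounds for distributed parameter estimation under communication constraints.
In \emph{Conference on Learning Theory}, 2018.

\bibitem[Lee et~al.(2017)]{lee2017}
J.~D. Lee, Q.~Liu, Y.~Sun and J.~E. Taylor.
Communication-efficient sparse regression.
\emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Li and Long(2026)]{li2026}
X.~Li and J.~Long.
Anytime-valid PAC-Bayes certificates for adaptive test-time scaling.
arXiv:2611.21241, 2026.

\bibitem[Zhang et~al.(2013)]{zhang2013}
Y.~Zhang, J.~C. Duchi and M.~J. Wainwright.
Communication-efficient algorithms for statistical optimization.
\emph{Journal of Machine Learning Research}, 14:3321--3363, 2013.

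\end{thebibliography}

\end{document}
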